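# Approximating the Smallest Enclosing Cylinder and the Minimum-Width Annulus as Fast as the Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give deterministic $(1+\varepsilon)$-factor approximation algorithms for (a) the smallest enclosing cylinder and (b) the minimum-width annulus of $n$ points in $\mathbb{R}^d$. For any fixed $d\ge 2$ and $\delta>0$, both take $O(n\log^{O(1)}(1/\varepsilon)+\varepsilon^{-(d-1)/2-\delta})$ time on a real RAM that can find roots of constant-degree polynomials. The exponent $(d-1)/2+\delta$ matches the best one known for the diameter and the width. To our knowledge, the earlier exponents were about $d-1$ for (a), and for (b), 2 in the plane and at least $3d/2$ in higher dimensions.

**Keywords:** geometric optimization, approximation algorithms, coresets, shape fitting, roundness

## 1 Introduction

This paper concerns the dependence on $\varepsilon$ in two classical fitting problems. Given a set $P$ of $n$ points in $\mathbb{R}^d$, with $d$ fixed, we want to approximate the following within a factor of $1+\varepsilon$.

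**Smallest enclosing cylinder:** the least $r$ such that all of $P$ is within distance $r$ of some line.

**Minimum-width annulus:** the infimum of $z-y$ over all pairs of concentric spheres, with radii $y\le z$, that have $P$ between them.

Chan [8] studied these problems together with the diameter and the width, and we adopt his terminology. Write $E=1/\varepsilon$, fix any constant $\delta>0$, and let $O^*$ suppress factors polylogarithmic in $E$. An approximation algorithm running in $O^*(n+E^c)$ time is a *strong linear-time approximation scheme (strong LTAS) of order $c$*. Hidden constants depend on $d$ and $\delta$. We use the real RAM in which roots of constant-degree polynomials, and hence semialgebraic computations of constant size, cost constant time.

**Known Approximation Algorithms.** Chan [8] showed that each of the four problems has a strong LTAS. The order was about $d$ for the diameter, $3d/2$ for the width and the cylinder, and $d^2/4$ for the annulus. The $\varepsilon$-kernels of Agarwal, Har-Peled, and Varadarajan [2] lowered the last figure to $3d$. Faster kernel constructions by Chan [9] improved all four bounds again.

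Later progress favored the diameter and the width. Chan [10] and Arya, da Fonseca, and Mount [3] independently reached order close to $d/2$ for the diameter, the latter obtaining $(d-1)/2+\delta$. Arya *et al.* [4] then obtained the same order for the width.

For the cylinder, the best method we know of [8, 9] solves $O(E^{(d-1)/2})$ convex programs on a kernel of size $O(E^{(d-1)/2})$. This gives order $d-1$, up to marginal savings from range searching. The data structures of [3, 4] find extreme points in a given direction, whereas these programs need the point farthest from a given line.

For the annulus, the best order we know of is 2 in the plane [8], and the published orders for $d\ge3$ are all at least $3d/2$ [2, 8, 9]. The grid method of Agarwal *et al.* [1], used in [8], creates about $E^d$ linear programs, so faster queries alone cannot take it below order $d$.

**New Approximation Algorithms.** For every fixed $d\ge2$, we obtain:

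1. a deterministic strong LTAS of order $(d-1)/2+\delta$ for the smallest enclosing cylinder (Section 3);
2. a deterministic strong LTAS of order $(d-1)/2+\delta$ for the minimum-width annulus (Section 4).

Neither bound depends on any distance ratio of the input. Table 1 gives a comparison. In Appendix A we note that a smaller order for the annulus would imply a smaller order for the width. We prove no lower bounds, and our hidden constants are too large for the algorithms to be practical.

| problem | | in [8] | best previous | new |
|---|---|---|---|---|
| diameter | general $d$ | $\approx d$ | $(d-1)/2+\delta$ | – |
| width | general $d$ | $\approx 3d/2$ | $(d-1)/2+\delta$ | – |
| cylinder | $d=3$ | $<2.5$ | $\approx2$ | $1+\delta$ |
| | general $d$ | $\approx 3d/2$ | $\approx d-1$ | $(d-1)/2+\delta$ |
| annulus | $d=2$ | $2$ | $2$ | $1/2+\delta$ |
| | $d=3$ | $5$ | $\ge4.5$ | $1+\delta$ |
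| | $d\ge4$ | $\approx d^2/4$ | $\ge 3d/2$ | $(d-1)/2+\delta$ |

Table 1: Orders of strong LTASs. "Best previous" refers to the published bounds known to us.

**Techniques.** From now on let $k=(d-1)/2$. Our starting point is Chan's observation [8] that the cylinder problem is convex up to an error of $O(h^2)$ once the direction is confined to a cone of angle $h$. We refine such cells gradually, from $h\approx1$ to $h\approx\sqrt\varepsilon$, and discard points along the way. A cell of size $h$ keeps only about $(h^2E)^k$ points. There are $O(h^{-2k})$ cells of that size, so every level costs about

$$h^{-2k}\,(h^2E)^{k+\delta}=O(E^{k+\delta}).\tag{1}$$

This accounting is modeled on the kernel construction of Arya *et al.* [3], which computes coarser kernels inside Macbeath regions.

Our main new ingredient is a lemma that makes the discarding possible for quadratic constraints. The retained points need not approximate the objective throughout the cell. It suffices that any solution for them can be *repaired* by a short move toward a central point. Linearizing the constraints would raise the dimension, and with it the exponent. We avoid this by using the parametrization theorem of Yomdin [15] and Gromov [13].

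The annulus needs a second idea, because its center has $d$ degrees of freedom. We show that the problem is nearly linear along a radius of the annulus, so that only $d-1$ of them have to be searched.

## 2 Discarding Points

Throughout, $\varepsilon$ is below a small constant and $E^{-O(1)}\le\eta\le1/2$. By an *$\eta$-sketch* of a finite set $Q$ we mean a subset of size $O^*(\eta^{-k})$ computed in $O^*(|Q|+\eta^{-k-\delta})$ time. A union of $O^*(1)$ such sketches of subsets of $Q$ is again one, and changing $\eta$ by a constant factor is harmless. A *quadratic* is a polynomial on $\mathbb{R}^d$ of degree at most 2. The coordinate unit vectors are $e_1,\dots,e_d$.

A fixed-dimensional linear program (LP) can be solved, and an optimal basis found, in deterministic linear time [11]. We need two other known results.

**Fact 2.1** ([3, Theorems 1.1 and 1.6]; see also [4, Lemma 5]) *Let $S\subset\mathbb{R}^d$ be finite, with diameter $O(1)$. There is an $\eta$-sketch of $S$ that contains, for every vector $v$, a point $p$ with*

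$$v\cdot p\ \ge\ \max_{s\in S}v\cdot s-\eta\|v\|.$$

*Within the same time bound one can build a data structure that, given $v$, returns a point $p\in S$ with this property in $O^*(1)$ time.*

(The case $d=2$ is classical: keep the highest and lowest points in each of $O(1/\eta)$ vertical strips, compute their convex hull, and use Dudley's construction [12] and binary search.)

**Fact 2.2** ([13, 15]; for this uniform version see [14, Section 5] and the exposition [6]) *Let $\{Z_t\}$ be a semialgebraic family of subsets of a fixed cube, each of dimension at most $j$. There is a constant $J$ such that every nonempty $Z_t$ is the union of the images of $J$ maps $(0,1)^j\to Z_t$ of class $C^2$ whose partial derivatives of order at most 2 are bounded by $J$. These maps, called charts, can be chosen to be semialgebraic jointly in $t$ and their argument.*

Our families depend only on $d$, so their charts can be built into the program. Given a point of $Z_t$, we can then find a chart and a preimage in constant time.

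**Smooth Functions (Kernels + Bending).** We first extend Fact 2.1 from linear functions to smooth functions with a large gradient.

**Lemma 2.3** *Let $c>0$ be a constant, and let $S$ be a finite subset of a convex set $U\subset\mathbb{R}^d$ of diameter $O(1)$. There is an $\eta$-sketch $S'$ with the following property. If $g$ is $C^2$ on $U$, with first and second partial derivatives bounded by $1/c$, and $p\in S$ has $\|\nabla g(p)\|\ge c$, then $\max_{S'}g\ge g(p)-\eta$.*

**Proof:** Let $\Lambda$ be a large constant. Partition $S$ into $O(1)$ groups, each within distance $1/(4\Lambda)$ of some point $o$. For each group, index $i$, and sign, apply Fact 2.1 to the image of the group under

$$\chi(s)=s\mp\Lambda\|s-o\|^2e_i.$$

Let $S'$ contain a preimage of every selected point.

Given $g$ and $p$, choose $i$ with $|\partial_ig(p)|\ge c/\sqrt d$. Say $\partial_ig(p)>0$, and use the minus sign in $\chi$; the other case is symmetric. Solve

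$$v-2\Lambda v_i(p-o)=\nabla g(p)$$

for the vector $v$. Since $2\Lambda\|p-o\|\le1/2$, we have $v_i\ge\frac23\partial_ig(p)$ and $\|v\|\le2\|\nabla g(p)\|$. For every $s$ in the group of $p$,

$$v\cdot(\chi(s)-\chi(p))\ =\ \nabla g(p)\cdot(s-p)-\Lambda v_i\|s-p\|^2\ \le\ g(s)-g(p),$$

by Taylor's theorem, if $\Lambda$ is large enough. For some selected $s$, the left side is at least $-O(\eta)$. Rescaling $\eta$ completes the proof. □

**Thin Point Sets (Kernels + Charts).** If some quadratics are all small on the point set, we can make the error proportionally small without enlarging the sketch. In the next lemma, all implied constants are fixed in advance.

**Lemma 2.4** *Let $Q$ be a finite set within distance $O(1)$ of the origin, and let $\sigma>0$. Let $g_1,\dots,g_m$, with $m=O(1)$, be quadratics with coefficients $O(1)$ such that $|g_j|=O(\sigma)$ on $Q$. There is an $\eta$-sketch $Q'$ with the following property. If $g=\sum_j\zeta_jg_j$ with $|\zeta_j|=O(1)$, and $p\in Q$ has $\|\nabla g(p)\|=\Omega(1)$, then $\max_{Q'}g\ge g(p)-\eta\sigma$.*

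**Proof:** If $\sigma$ exceeds a small constant, Lemma 2.3 applies directly, so assume it does not. For $g$ and $p$ as in the statement, there is an $i$ with $|\partial_ig(p)|=\Omega(1)$. For this $i$ there is a $j$ with $|\partial_ig_j(p)|\ge c$, where $c>0$ is a constant. We sketch each of the sets

$$Q_{ij}=\{p\in Q:|\partial_ig_j(p)|\ge c\}$$

and take the union.

For $p\in Q_{ij}$, the function $t\mapsto g_j(p-te_i)$ has value $O(\sigma)$ and derivative of magnitude at least $c$ at $t=0$. Its second derivative is $O(1)$, so it has a root of magnitude $O(\sigma)$. We can thus write

$$p=s+\sigma b\,e_i,\qquad g_j(s)=0,\qquad |b|\le c',$$

for a constant $c'$. Also $|g_l(s)|=O(\sigma)$ for every $l$. Consequently $s$ gives a point of

$$Z=\{(s,\ g_1(s)/\sigma,\dots,g_m(s)/\sigma):g_j(s)=0\}\ \cap\ [-c'',c'']^{d+m}$$

for a constant $c''$. As $g_j$ is not constant, $Z$ has dimension at most $d-1$. It belongs to a fixed semialgebraic family, parametrized by $\sigma$ and the coefficients of the $g_l$.

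Use Fact 2.2 to assign to each $p\in Q_{ij}$ a chart and a preimage $\theta\in(0,1)^{d-1}$. Within one chart, write $s(\theta)$ for the first $d$ coordinates. Both $s(\theta)$ and $g(s(\theta))/\sigma$ have bounded derivatives up to order 2. The same is therefore true of

$$G(\theta,b):=\frac{g(s(\theta)+\sigma be_i)}{\sigma}=\frac{g(s(\theta))}{\sigma}+b\,\partial_ig(s(\theta))+\frac{\sigma b^2}{2}\,\partial_i^2g$$

on the convex set $(0,1)^{d-1}\times[-c',c']$. At the pair $(\theta,b)$ representing $p$, we have $G=g(p)/\sigma$ and $\partial_bG=\partial_ig(p)$. It remains to apply Lemma 2.3 to the pairs of each chart. □

**Feasibility Problems (LP + Repair).** Let $B\subset\mathbb{R}^m$, with $m=O(1)$, be a convex polytope with nonempty interior, given by $O^*(1)$ halfspaces. Each $\xi\in B$ specifies a quadratic $q_\xi$. For a finite set $Q$ within distance $O(1)$ of the origin, put

$$f_Q(\xi)=\max_{p\in Q}q_\xi(p).$$

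We look for $\xi$ with $f_Q(\xi)\le0$. Assume that, for some $0<\mu=O(1)$, the following hold for all $\xi,\xi'\in B$ and $p\in Q$.

(i) The coefficients of $q_\xi$ are $O(1)$, and $\|\nabla q_\xi(p)\|=\Omega(1)$ whenever $q_\xi(p)>0$.

(ii) We are given quadratics $l_\xi$, depending affinely on $\xi$, such that $q_\xi-l_\xi$ has coefficients $O(\mu)$ and $|q_\xi(p)-l_\xi(p)|\le\mu$.

(iii) $q_{(1-\eta)\xi+\eta\xi'}(p)\le(1-\eta)q_\xi(p)+\eta q_{\xi'}(p)+\eta\mu$.

(iv) If $f_Q(\xi)\le3\mu$, then $q_\xi(p)\ge-E^{O(1)}\mu$.

We also allow points of two types, each type with its own families $q_\xi$ and $l_\xi$.

**Lemma 2.5** *In $O^*(|Q|+\eta^{-k-\delta})$ time we can either certify that $f_Q>0$ on $B$, or find a point $\xi_0\in B$ and an $\eta$-sketch $Q'$ such that, for all $\xi\in B$ and $0\le\tau\le\mu$,*

$$f_{Q'}(\xi)\le\tau\quad\Longrightarrow\quad f_Q\big((1-\eta)\xi+\eta\xi_0\big)\le\tau+5\eta\mu.\tag{2}$$

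**Proof:** Test by LP whether some $\xi\in B$ has $l_\xi\le\mu$ on $Q$. If not, then $f_Q>0$ on $B$. Otherwise the polytope

$$F=\{\xi\in B:l_\xi(p)\le2\mu\ \ (\forall p\in Q)\}$$

has nonempty interior.

We approximate the shape of $F$ greedily, in the manner of Barequet and Har-Peled [5]. For $i=1,\dots,m$, take a unit vector $a_i$ orthogonal to $v_1,\dots,v_{i-1}$. Find points $\xi_i^+$ and $\xi_i^-$ that maximize and minimize $a_i\cdot\xi$ over $F$, and set $v_i=\xi_i^+-\xi_i^-$. Let $\xi_0$ be the average of these $2m$ points, so that $\xi_0\pm v_i/(2m)\in F$. Put into $Q'$ the $O(1)$ points of $Q$ that occur in the optimal bases of these LPs.

Define the *slack* of $p$ by $\sigma_p=3\mu-l_{\xi_0}(p)$. Then $\sigma_p\ge\mu$, and $\sigma_p\le E^{O(1)}\mu$ by (iv). Divide the points of each type into $O(\log E)$ classes of the form $\{p:\sigma\le\sigma_p<2\sigma\}$, where $\sigma\ge\mu$.

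Let $g_i=l_{\xi_i^+}-l_{\xi_i^-}$. From $\xi_0\pm v_i/(2m)\in F$ we get $|g_i(p)|\le2m\sigma_p$. Hence the quadratics

$$l_{\xi_0},\qquad g_1,\dots,g_m,\qquad \mu\cdot(\text{each monomial of degree}\le2)\tag{3}$$

all have magnitude $O(\sigma)$ on a class. Apply Lemma 2.4 to each class with these quadratics, and add the sketches to $Q'$.

Now suppose that $f_{Q'}(\xi)\le\tau\le\mu$. Then $l_\xi\le2\mu$ on $Q'$, so $\xi$ satisfies all the basis constraints. It follows that $|a_i\cdot(\xi-\xi_0)|\le a_i\cdot v_i$ for every $i$. We also have $a_i\cdot v_i>0$, $a_i\cdot v_j=0$ for $j<i$, and $|a_i\cdot v_j|\le a_i\cdot v_i$ for $j>i$. We can therefore write $\xi-\xi_0=\sum_i\zeta_iv_i$, where $|\zeta_i|\le1+\sum_{j>i}|\zeta_j|$ and thus $|\zeta_i|\le2^m$. This shows that

$$q_\xi=l_{\xi_0}+\sum_i\zeta_ig_i+(q_\xi-l_\xi)$$

is a combination of the quadratics (3) with coefficients $O(1)$.

Consequently $q_\xi(p)\le\tau+\eta\sigma_p$ for every $p\in Q$. This is trivial when $q_\xi(p)\le0$, and otherwise follows from (i) and Lemma 2.4. On the other hand, $q_{\xi_0}(p)\le4\mu-\sigma_p$. By (iii),

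$$q_{(1-\eta)\xi+\eta\xi_0}(p)\ \le\ (1-\eta)(\tau+\eta\sigma_p)+\eta(4\mu-\sigma_p)+\eta\mu\ \le\ \tau+5\eta\mu.\qquad□$$

We call $(1-\eta)\xi+\eta\xi_0$ the *repair* of $\xi$. A discarded constraint may be violated in proportion to its slack, and the repair gains back the same amount.

## 3 Smallest Enclosing Cylinder

A constant-factor approximation to the optimal radius $r^*$ takes $O(n)$ time [8], and we may assume $r^*>0$. By binary search over $O(E)$ values, it suffices to solve the following decision problem. Given $r$, either fail or return an enclosing cylinder of radius $(1+O(\varepsilon))r$, where failure is not allowed if $r\ge r^*$. Scale so that $r=1$.

We first put the problem in the form of Section 2. By trying each coordinate as the last one, we may assume that the desired axis is $\{(x+T\omega,T):T\in\mathbb{R}\}$, where $x,\omega\in\mathbb{R}^{d-1}$ and $\|\omega\|_\infty\le1$. Its distance to a point $(u,T)$ is $\|u-x-T\omega\|_\omega$, where

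$$\|v\|_\omega^2:=\|v\|^2-\frac{(\omega\cdot v)^2}{1+\|\omega\|^2}\ \ge\ \frac{\|v\|^2}{1+\|\omega\|^2}.\tag{4}$$

Thus $\|u-x-T\omega\|\le\sqrt d$ for all points of $P$. Placing one of them at the origin gives $\|x\|\le\sqrt d$.

Let $(u_0,T_0)\in P$ maximize $|T_0|$, and let $L=\max\{1,|T_0|\}$. Set $\omega_0=u_0/T_0$ if $L>1$, and $\omega_0=0$ otherwise. In both cases $\omega=\omega_0+y/L$ with $\|y\|\le2\sqrt d$. Replace each point $(u,T)$ by $(u-T\omega_0,\ T/L)$, which we rename $(u,t)$. If the desired axis exists, then $\|\omega_0\|\le3\sqrt d$ and all new points have $\|u\|\le4\sqrt d$ and $|t|\le1$. We fail if these bounds do not hold.

The task is now to find $\xi=(x,y)\in[-2\sqrt d,2\sqrt d]^{2(d-1)}$ with $f_P(\xi)\le0$, where

$$q_\xi(u,t)=\|u-x-ty\|^2_{\omega_0+y/L}-1.$$

The coefficients of $q_\xi$, and their first and second derivatives in $\xi$, are $O(1)$. We draw two consequences.

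First, (i) holds by (4). On a box with sides $O(h)$, where $h=\Omega(\sqrt\varepsilon)$, conditions (ii)–(iv) hold when $\mu$ is a sufficiently large multiple of $h^2$. Here $l_\xi$ is the first-order Taylor expansion in $\xi$ about the center of the box. For a cube of side $h$, let $c_1h^2$ bound the error $|q_\xi(p)-l_\xi(p)|$.

Second, by (4) the Hessian of $q_\xi(p)$ with respect to $x$ has eigenvalues $\Omega(1)$. The second derivative in a direction $(\Delta x,\Delta y)$ is therefore at least $\Omega(\|\Delta x\|^2)-O(\|\Delta y\|^2)$. So for every $Q\subseteq P$,

$$f_Q\Big(\frac{\xi+\xi'}2\Big)\le\frac{f_Q(\xi)+f_Q(\xi')}2-\Omega(\|x-x'\|^2)+O(\|y-y'\|^2).\tag{5}$$

This inequality lets us branch on $y$ alone.

**Algorithm (Quadtree + LP + Repair).** Consider the quadtree of $[-2\sqrt d,2\sqrt d]^{d-1}$ with leaves of side $h_1=\Theta(\sqrt\varepsilon)$. It has $\ell=O(\log E)$ levels. A recursive call receives a set $Q\subseteq P$, a quadtree cube $Y$ of side $h$, and a box $X$ made of $O(1)$ quadtree cubes of side $h$. It either fails or returns a point of $X\times Y$. Initially $Q=P$, and both $X$ and $Y$ are the root cube.

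1. For each cube $X'\subseteq X$ of side $h$, linearize on $X'\times Y$ and search by LP for $\xi\in X'\times Y$ with $l_\xi\le c_1h^2$ on $Q$. A point found in this way is a *witness*, and has $f_Q(\xi)\le2c_1h^2$. If $X'$ has no witness, then $f_Q>0$ on $X'\times Y$. Fail if there are no witnesses at all. If $h=h_1$, return a witness.

2. If two witnesses have $\|x-x'\|>c_2h$, return their midpoint. For a large enough constant $c_2$, the midpoint has $f_Q\le0$ by (5). Otherwise shrink $X$ to the bounding box of the cubes with witnesses. Its sides are at most $(c_2+2)h$.

3. Apply Lemma 2.5 to $B=X\times Y$ with $\mu=c_3h^2$, where $c_3\ge2c_1$ is a large constant, and with
$$\eta=\frac{h_1^2}{10\,\ell\,h^2}.\tag{6}$$
Fail if the lemma certifies $f_Q>0$. Otherwise recurse with $Q'$, $X$, and each child of $Y$. If one of these calls returns a point, return its repair; if none does, fail.

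**Lemma 3.1** *If $f_P(\xi^*)\le0$ for some $\xi^*$ in the initial box, the algorithm does not fail. Any point $\xi$ that it returns has $f_P(\xi)\le O(\varepsilon)$.*

**Proof:** Consider a call with $\xi^*\in X\times Y$. Since $Q\subseteq P$, we have $f_Q(\xi^*)\le0$, so a cube containing $\xi^*$ has a witness. If the call reaches step 3, then $\xi^*\in B$, the lemma cannot certify $f_Q>0$, and $\xi^*$ lies in the box of some recursive call. The first claim follows by induction from the leaves.

A point returned in step 1 or 2 has $f_Q\le c_3h_1^2$. By (2), each later repair adds at most $5\eta\mu=c_3h_1^2/(2\ell)$ to this bound. The bound therefore stays below $2c_3h_1^2=O(\varepsilon)$. The requirement $\tau\le\mu$ in (2) is always met, because repairs occur only when $h\ge2h_1$. □

There are $O(h^{-2k})$ calls with side $h$. Each of them, except the root, receives $O^*((h^2E)^k)$ points and spends $O^*((h^2E)^{k+\delta})$ time. Summing (1) over the levels and rescaling $\varepsilon$, we conclude:

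**Theorem 3.2** *For fixed $d\ge2$ and $\delta>0$, a $(1+\varepsilon)$-approximate smallest enclosing cylinder can be computed in $O^*(n+E^{(d-1)/2+\delta})$ time.*

## 4 Minimum-Width Annulus

We first solve a local problem, in which the inner radius is about 1 and the center lies in a small cube. We then reduce the general problem to it, treating large and small inner radii separately.

The local problem has the following input: finite sets $P^-$ and $P^+$, a cube $C$ of diameter $1/8$, and numbers $0<W\le E$ and $\varepsilon\le\gamma\le1$. We require $P^-=P^+$ if $W<1$. A point $x^*\in C$ is *good* if its distance $y^*$ to $P^-$ lies in $[1,2]$ and all of $P^+$ is within distance $y^*+W$ of $x^*$.

A *solution* is a center $x\in C$ with radii

$$y'\le3,\qquad z'\le y'+W+O(\gamma\min\{W,1\}),$$

such that $\|p-x\|\ge y'$ on $P^-$ and $\|p-x\|\le z'$ on $P^+$. We must return a solution or fail, and may fail only if there is no good point.

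Center $C$ at the origin. We may fail unless $\|p\|\ge3/4$ on $P^-$ and $\|p\|\le W+3$ on $P^+$. Points of $P^-$ with norm above 4 are irrelevant and are deleted; if $W<1$, there are none. We fail if $P^-$ becomes empty.

We linearize with variables $\xi=(x,y,\beta)\in C\times[1,2]\times\mathbb{R}$. Put $\lambda=1+W$ and $\kappa(\xi)=y^2-\|x\|^2-\beta$. The points of $P^-$ and $P^+$ form two types, with constraints

$$\begin{aligned}
q^-_\xi(p)&=y^2-\kappa-\|p-x\|^2&&=\ \beta+2x\cdot p-\|p\|^2,\\
q^+_\xi(p)&=\frac{\|p-x\|^2-(y+W)^2+\kappa}{\lambda^2}&&=\ \frac{\|p\|^2-2x\cdot p-\beta-2Wy-W^2}{\lambda^2}.
\end{aligned}$$

Both are affine in $\xi$. All of the nonconvexity is in the requirement that $\kappa$ be near zero. A good point gives $\xi^*=(x^*,y^*,y^{*2}-\|x^*\|^2)$, at which $\kappa=0$ and all constraints are nonpositive.

**Planks (Quadtree + Nearest Neighbors).** We cover the possible points $\xi^*$ by $O(h^{-2k})$ convex sets on which $|\kappa|=O(h^2)$. The construction adapts the nearest-point sampling of Dudley [12] and Bronshteyn and Ivanov [7].

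Build a $(d-1)$-dimensional quadtree on each facet of the cube $3C$. We use the levels from a small constant side $h_0$ down to a side $h_1=\Theta(\sqrt\gamma)$, and let $\ell$ be their number. For the center $g$ of each cell, find $p_g\in P^-$ with

$$\|p_g-g\|^2\le\min_{p\in P^-}\|p-g\|^2+h_1^2.\tag{7}$$

On a facet, one coordinate of $g$ is fixed, say $g_d$. Then $\|p-g\|^2-\|g\|^2$ is a linear function of the $d$-dimensional point $(p_1,\dots,p_{d-1},\|p\|^2-2g_dp_d)$. So Fact 2.1 finds all the points $p_g$ in $O^*(|P^-|+\gamma^{-k-\delta})$ time.

For a cell with center $g$ and side $h$, let

$$a=\frac{g-p_g}{\|g-p_g\|},\qquad u=x-p_g-ya.$$

The *plank* of the cell is the set of all $\xi\in C\times[1,2]\times\mathbb{R}$ satisfying the linear inequalities

$$\|u\|_\infty\le ch,\qquad|a\cdot u|\le ch^2,\qquad\big|\,\|p_g\|^2-2p_g\cdot x-\beta\,\big|\le ch^2,\tag{8}$$

where $c$ is a large constant.

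**Lemma 4.1** *On the plank of a cell of side $h$, we have $|\kappa|=O(h^2)$. For every good point, there is a root-to-leaf path on which $\xi^*$ satisfies all the inequalities (8) strictly.*

**Proof:** Write $p=p_g$. We have

$$\|x-p\|^2=y^2+2y\,a\cdot u+\|u\|^2.\tag{9}$$

The first claim follows, since $\kappa=(y^2-\|x-p\|^2)+(\|p\|^2-2p\cdot x-\beta)$.

Let $p^*\in P^-$ be nearest to $x^*$. The segment from $x^*$ to $p^*$ leaves $3C$ at a point $g^*=(1-t)x^*+tp^*$, with $\Omega(1)\le t\le3/8$. Take a path of cells containing $g^*$. For a cell on this path, $\|g-g^*\|=O(h)$, and (7) gives

$$\begin{aligned}
(1-t)\big(\|p-x^*\|^2-y^{*2}\big)+t\|p-p^*\|^2&=\|p-g^*\|^2-\|p^*-g^*\|^2\\
&\le h^2+O(h)\,\|p-p^*\|.
\end{aligned}$$

Both terms on the left are nonnegative. Hence

$$\|p-p^*\|=O(h)\qquad\text{and}\qquad0\le\|p-x^*\|^2-y^{*2}=O(h^2).$$

The second estimate is the third inequality of (8) at $\xi^*$.

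Since $\|g^*-p^*\|\ge5/8$, the vector $a$ is within $O(h)$ of

$$\frac{g^*-p^*}{\|g^*-p^*\|}=\frac{x^*-p^*}{y^*}.$$

Thus $\|u\|=O(h)$ at $\xi^*$, and then (9) gives $|a\cdot u|=O(h^2)$. □

The constants in this lemma do not depend on $h_0$. We choose $h_0$ so that $|\kappa|\le1/2$ on every plank.

**Local Algorithm (Planks + LP + Repair).** Set $\mu=\gamma W/\lambda^3$. We start a recursive call at each cell of side $h_0$, with $Q$ consisting of all points of both types. At a cell of side $h$, let $B$ be the intersection of its plank with the planks of its ancestors. Fail if $B$ has empty interior.

At a leaf, search by LP for $\xi\in B$ with $f_Q(\xi)\le0$, and return it or fail. At any other cell, apply Lemma 2.5 with $\eta$ as in (6), failing if it certifies $f_Q>0$. If $W<1$, enlarge $Q'$ so that each of its points is present with both types; this preserves (2). Recurse on the children with $Q'$. Return the repair of any point they return, and fail if there is none.

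**Lemma 4.2** *The local problem can be solved in $O^*(|P^-|+|P^+|+\gamma^{-k-\delta})$ time.*

**Proof:** We first check the hypotheses of Lemma 2.5, viewing $q^+_\xi$ as a quadratic in the bounded point $p/\lambda$. All coefficients are then $O(1)$. The gradient of $q^-_\xi$ has norm $2\|p-x\|\ge1$. The gradient of $q^+_\xi$ has norm $2\|p-x\|/\lambda$, and $q^+_\xi(p)>0$ implies $\|p-x\|^2>\lambda^2-1/2\ge\lambda^2/2$. This proves (i).

Conditions (ii) and (iii) hold with $l_\xi=q_\xi$. If $W\ge1$, then $\mu=\Omega(E^{-3})$ and (iv) is immediate. If $W<1$, then every point has both types, and

$$q^-_\xi(p)+\lambda^2q^+_\xi(p)=y^2-(y+W)^2\ge-5W\ge-40E\mu.$$

An upper bound of $3\mu$ on both values thus gives a lower bound of $-O(E)\mu$ on each, which is (iv).

Suppose a good point exists. Along the path of Lemma 4.1, every $B$ contains $\xi^*$ and has nonempty interior, and $f_Q(\xi^*)\le0$. So the algorithm does not fail.

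Now follow a returned point up from its leaf. Initially $f_Q\le0$ and $|\kappa|=O(h_1^2)$. The values $5\eta$ sum to less than 1 along the path, so (2) keeps $f_Q\le\mu$. A repair at side $h$ moves $\xi$ by a fraction $\eta$ of a segment contained in $B$. If we parametrize this segment by $[0,1]$, then $\kappa$ becomes a polynomial of degree at most 2 with magnitude $O(h^2)$. Its derivative is then also $O(h^2)$, so the repair changes $\kappa$ by $O(\eta h^2)=O(h_1^2/\ell)$. The final point therefore has $|\kappa|=O(\gamma)$, as well as $|\kappa|\le1/2$.

Output its center $x$ with the radii

$$y'=\sqrt{y^2-\kappa-\mu},\qquad z'=\sqrt{(y+W)^2-\kappa+\lambda^2\mu}.$$

The required inequalities on $P^-$ and $P^+$ say exactly that $q^\pm_\xi\le\mu$. Since $\mu<1/4$, we have $1/2\le y'\le3$. The terms involving $\mu$ contribute $O(\lambda^2\mu)=O(\gamma\min\{W,1\})$ to $z'-y'$. Without them, $z'-y'$ equals $W$ at $\kappa=0$ and has derivative $O(\min\{W,1\})$ in $\kappa$ for $|\kappa|\le1/2$. So the output is a solution.

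The running time follows from (1), with $1/\gamma$ in place of $E$. □

**The General Problem.** Let $y(x)$ and $z(x)$ be the smallest and largest distances from $x$ to $P$. Put $w(x)=z(x)-y(x)$ and $w^*=\inf_xw(x)$. We have $w^*=0$ exactly when $P$ lies on a sphere or a hyperplane, which can be tested in linear time, so assume $w^*>0$. A constant-factor approximation to $w^*$ takes $O(n)$ time [8].

Normalize so that the smallest enclosing ball of $P$, also computable in linear time [11], is the unit ball at the origin. Then $w(0)\le1$, and $z(x)\ge1$ for all $x$.

The optimal radii can be arbitrarily large, but only $O(\log E)$ scales need to be examined. Let $A$ be the minimum of the convex function $\alpha(x)=z(x)^2-y(x)^2$. Computing $A$ is a well-known LP (see [8]), so we know $R=A/w^*$ up to a constant factor.

**Lemma 4.3** *There is a point $x^*$ with $w(x^*)\le(1+O(\varepsilon))w^*$ and $\Omega(R)\le z(x^*)\le(E+1)R$.*

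**Proof:** Let $x_A$ minimize $\alpha$. Since $A\ge w^*z(x_A)$, we have $z(x_A)\le R$. Any $x$ at distance $s$ from $x_A$ therefore satisfies

$$2(s-R)\le y(x)+z(x)\le2(s+R).$$

Choose $x$ with $w(x)\le(1+\varepsilon)w^*$. If $s\le ER$, set $x^*=x$. Otherwise let $x^*$ be the point of the segment $x_Ax$ at distance $ER$ from $x_A$. By convexity,

$$\alpha(x^*)\le A+\frac{ER}{s}\,\alpha(x)\le w^*R\,\big(1+2(1+\varepsilon)(E+1)\big).$$

Dividing by $y(x^*)+z(x^*)\ge2(E-1)R$ gives the bound on $w(x^*)$. In both cases $z(x^*)\le(E+1)R$, and $z(x^*)\ge A/(2w(x^*))=\Omega(R)$. □

Fix this $x^*$, and write $y^*=y(x^*)$ and $z^*=z(x^*)$. By binary search, it suffices to give a test that, for a value $W$, either fails or returns $x$ with $w(x)\le(1+O(\varepsilon))W$, and that does not fail when $W\ge w(x^*)$.

If $W\ge1-2\varepsilon$, the test returns the origin. Otherwise $W\ge w(x^*)$ implies $y^*\ge1-W>2\varepsilon$. Hence $Y\le y^*<2Y$ for some power of two $Y>\varepsilon$. The test runs both algorithms below, each for $O(\log E)$ values of $Y$, and returns any center they find.

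**Large Hole: Algorithm (Scaling).** Suppose that $Y\ge1/2$. Then $y^*\le z^*\le y^*+1\le3y^*$, so Lemma 4.3 leaves $O(\log E)$ choices for $Y$. The origin lies in the convex hull of $P$, so $\|x^*\|\le z^*\le6Y$. Cover this ball by $O(1)$ cubes of diameter $Y/8$. For each cube, scale by $1/Y$ and apply Lemma 4.2 with $P^-=P^+=P$, width $W/Y$, and $\gamma=\varepsilon$.

Any solution has $w(x)\le(1+O(\varepsilon))W$. For the right $Y$ and the right cube, $x^*$ is good. The time is $O^*(n+E^{k+\delta})$.

**Small Hole: Algorithm (Quadtree + Sketches).** Suppose that $\varepsilon<Y\le1/4$. Then $W\ge1-y^*\ge1/2$, and we run this algorithm only for such $W$. An additive error of $O(\varepsilon)$ is now enough. There will be many local problems, but each needs less accuracy.

The origin is a convex combination $\sum_i\nu_ip_i$ of at most $d+1$ unit vectors $p_i\in P$, which come with the smallest enclosing ball. Say $\nu_1\ge1/(d+1)$. Since $z^*\le1+2Y$, for every $i$ we have

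$$\|x^*\|^2-2p_i\cdot x^*\le z^{*2}-1=O(Y).$$

Averaging gives $\|x^*\|=O(\sqrt Y)$. Also, $p_i\cdot x^*\ge-O(Y)$ for all $i$ and $\sum_i\nu_i\,p_i\cdot x^*=0$, so $|p_1\cdot x^*|=O(Y)$. After a rotation, $x^*$ thus lies in a known box with $d-1$ sides $O(\sqrt Y)$ and one side $O(Y)$.

Build a $d$-dimensional quadtree with root side $\Theta(\sqrt Y)$ and leaf diameter $Y/8$, keeping only the cubes that meet this box. It has $\ell'=O(\log E)$ levels and $O((Y/h^2)^k)$ cubes of side $h$. In particular, it has $O(Y^{-k})$ leaves.

We pass subsets of $P$ down this tree. Let $z_Q(x)$ be the largest distance from $x$ to $Q$. A cube with center $o$ and side $h$ receives a set $Q$ from its parent, and the root receives $P$. The cube first deletes the points with $\|p-o\|<z_Q(o)-\sqrt d\,h$, none of which is farthest from any of its points. It then applies Lemma 2.4 with

$$\sigma=h,\qquad\eta=\min\{1/2,\ \varepsilon/(\ell'h)\},$$

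using the quadratic $\|p-o\|^2-z_Q(o)^2$ together with $h$ times each monomial of degree at most 1.

For $x$ in the cube, $\|p-x\|^2-z_Q(o)^2$ is a combination of these quadratics with coefficients $O(1)$. Its gradient at the farthest point has norm $2z_Q(x)$. So, as long as $z_Q(x)\ge1/2$, sketching lowers $z_Q(x)^2$ by at most $\varepsilon/\ell'$. Since $z(x)\ge1$, induction shows that the final set $Q$ of each leaf satisfies

$$z_Q(x)^2\ge z(x)^2-\varepsilon\quad\text{for all $x$ in the leaf.}\tag{10}$$

The root costs $O^*(n+E^{k+\delta})$. Every other level costs

$$O^*\big((Y/h^2)^k(hE)^{k+\delta}\big)=O^*(E^{k+\delta}),$$

because $h=\Omega(Y)$.

For each leaf, let $P^+$ be its set $Q$, and let $P^-$ consist of the points of $P$ within distance $4Y$ of its center. A point belongs to $O(1)$ of the sets $P^-$, and we find them by descending the tree in $O^*(1)$ time per point. Scale by $1/Y$ and apply Lemma 4.2 with width $W/Y\in[1,E]$ and $\gamma=\varepsilon/Y$.

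In the leaf containing it, $x^*$ is good. Conversely, any solution has inner radius at most $3Y$ in the original scale, so its inner ball also avoids the points omitted from $P^-$. With (10), this gives $w(x)\le W+O(\varepsilon)=(1+O(\varepsilon))W$. The local problems take total time

$$O^*\big(n+Y^{-k}(YE)^{k+\delta}\big)=O^*(n+E^{k+\delta}).$$

Combining the two cases and rescaling $\varepsilon$, we conclude:

**Theorem 4.4** *For fixed $d\ge2$ and $\delta>0$, a $(1+\varepsilon)$-approximate minimum-width annulus can be computed in $O^*(n+E^{(d-1)/2+\delta})$ time. (A hyperplane counts as an annulus of width zero.)*

## A A Reduction from Width to Minimum-Width Annulus

The following observation shows that a strong LTAS for the annulus yields one of the same order for the width, in the same dimension.

**Lemma A.1** *Let $P\subset\mathbb{R}^d$ have $n$ points and width $s>0$. In $O(n)$ time we can construct $2n$ points in $\mathbb{R}^d$ whose minimum annulus width is $(1\pm O(\varepsilon))s$.*

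**Proof:** Scale $P$ into the unit ball. Using a constant-factor approximation to $s$ [8], choose $L=\Theta(E/s)$ with $L\ge2$. Add to $P$ its mirror image in a hyperplane $H$ at distance $L$ from the origin.

If $\|x\|\ge L$ and $v=x/\|x\|$, then for all $p\in P$,

$$\|x-p\|=\|x\|-v\cdot p+O(1/L).$$

So the thinnest annulus with center $x$ that encloses $P$ has width within $O(\varepsilon s)$ of the width of $P$ in direction $v$.

Every center is at distance at least $L$ from the origin or from its mirror image, which proves the lower bound. For the upper bound, take a direction $v$, not parallel to $H$, in which $P$ has width at most $(1+\varepsilon)s$. Let $x$ be the point where the line $\mathbb{R}v$ meets $H$. Any annulus with center $x$ that encloses $P$ also encloses its mirror image. □
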